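\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rhot}{\tilde\rho}
\newcommand{\na}{\hat n^{\circ}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Data-Driven Observable Strategic Queues:\\ One Fictitious Observation Attains the Minimax Regret Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider Naor's observable M/M/1 queue with a random arrival rate whose distribution is known only through $N$ independent observations. We ask how much expected social benefit or revenue must be lost in choosing a joining threshold. Let $\nu$ be the normalized service reward. For large $\nu$ and every $N$, the minimax regret over all distributions is of order $\sqrt{\nu/N}$ for both objectives. This rate is attained by a rule with no tuning parameter: add one fictitious observation in which the arrival rate equals the service rate, and optimize the sample average. For revenue, the worst-case regret of the rule is within $4$ of $\sqrt{(\nu+1)/(N+1)}$. The rule also attains the minimax rate, which has three regimes, when the traffic intensity lies in a fixed interval $[a,b]$ with $0<a<1<b$. On such an interval, sample average approximation and the distributionally robust models with mean-absolute deviation, type-1 Wasserstein or $\phi$-divergence ambiguity sets have worst-case regret at least of order $\nu/(N\log\nu)$. This holds however the sets are tuned, provided that they exclude distributions with mean below $a+1/\nu$.
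\end{abstract}

\section{Introduction}\label{sec:intro}

In the model of Naor \cite{naor}, customers arrive at an $M/M/1$ queue, see how many others are present, and decide whether to join. Service is worth $R$, time in the system costs $C$ per unit, and the arrival and service rates are $\lambda$ and $\mu$. A toll induces a threshold $n$ on the number of customers in the system, and a manager selects $n$ to maximize either the social benefit rate or the revenue rate. The answer depends only on $\rho=\lambda/\mu$ and $\nu=R\mu/C$, and it is very sensitive to $\rho$. For large $\nu$, the socially optimal threshold is of order $\nu$ if $\rho<1$, of order $\sqrt\nu$ if $\rho=1$, and of order $\log\nu$ if $\rho>1$; see \cite{borgs,hh}.

Liu and Hasenbein \cite{liu} and Chen and Hasenbein \cite{chen} let the arrival rate be random with a known distribution. Wang, Prasad, Hanasusanto and Hasenbein \cite{wang} remove the assumption that the distribution is known, using distributionally robust optimization (DRO). In their data-driven setting, the manager holds $N$ independent samples of $\rho$. They derive tractable models for mean-absolute deviation (MAD) and Wasserstein ambiguity sets, and compare them numerically with sample average approximation (SAA). They also prove that the value of their data-driven MAD model is a lower confidence bound on the benefit of its solution. Van Eekelen et al.\ \cite{eekelen} later treat mean-variance information in unobservable queues. Cohen et al.\ \cite{cohen} study a different learning problem, in which the rates of Naor's queue are fixed and are learned online.

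A confidence bound on the benefit of a threshold does not tell the manager how much better another threshold would have been. We therefore ask for the \emph{regret} in the setting of \cite{wang}. How much must be lost, relative to a manager who knows the distribution, and do the robust models come close to this limit? To our knowledge, neither question has been studied. Generic bounds for a choice among $\nu$ actions with rewards in $[0,\nu]$ give a regret of order $\nu\sqrt{(\log\nu)/N}$.

We show that the correct order is $\sqrt{\nu/N}$. The difficulty is a probability of about $1/N$ near the critical load $\rho=1$. The sample easily misses it, yet it makes a small threshold expensive. It suffices to append the single point $\rho=1$ to the data and then use SAA. The usual robust models do not supply this protection. Their adversary looks for a low benefit rate, which it finds at light load. When the data indicate overload, it has no use for loads near one.

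Fictitious observations go back to Laplace's rule of succession. Gupta and Kallus \cite{gupta} use them to shrink SAA toward an anchor distribution, and Mourtada and Ga\"iffas \cite{mourtada} use a virtual sample in density estimation. What is specific to the queue is that one observation at one fixed location is enough. Our criterion is in the spirit of Besbes and Mouchtaki \cite{bm}, who determine the finite-sample minimax relative regret of the newsvendor. SAA is known to be suboptimal in some other problems, such as ski rental with heterogeneous data \cite{bmm} and certain linear problems \cite{yang}. Lam \cite{lam} shows that DRO cannot improve on SAA in large samples under smoothness conditions. Our comparison concerns finite samples, where a large improvement over SAA is possible.

The paper makes three contributions.
\begin{enumerate}
\item For both objectives, we bound the regret of the augmented rule for every distribution, every $\nu\ge1$ and every $N\ge1$. For large $\nu$, matching lower bounds show that the minimax regret is of order $\sqrt{\nu/N}$ on $[0,\infty)$. They also determine its order on every fixed support $[a,b]$ with $0<a<1<b$.
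\item For revenue, we determine the worst-case regret of the rule on $[0,\infty)$ up to an additive error of $4$. As $\nu/N\to\infty$, no policy improves on it by more than the factor $1+\sqrt e<2.65$.
\item On a fixed support $[a,b]$ with $0\le a<1<b$, and for large $\nu$, we prove that SAA and the MAD, type-1 Wasserstein and $\phi$-divergence models have worst-case regret at least of order $\nu/(N\log\nu)$. The ambiguity sets may be tuned in any way, subject to a nondegeneracy condition. These models thus miss the minimax rate by an unbounded factor when $N=o(\nu/\log^2\nu)$.
\end{enumerate}

Section \ref{sec:model} sets up the model and describes the marginal benefit of raising the threshold. Section \ref{sec:minimax} determines the minimax regret, and Section \ref{sec:dro} analyzes the robust models. The appendices prove four technical lemmas.

\paragraph{Notation:} We write $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$ and $[n]=\{1,\dots,n\}$. The unit mass at $t$ is $\delta_t$, and $\mathcal P_0(\Xi)$ is the set of distributions on $\Xi$. The relation $s\lesssim t$ means $s\le Kt$ for a constant $K$, which is absolute unless stated otherwise. We write $s\asymp t$ if $s\lesssim t\lesssim s$.

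\section{Data-Driven Strategic Queues Model}\label{sec:model}

We measure benefit rates in units of $C$ and assume $\nu\ge1$. Thresholds range over $[n_e]$, where $n_e=\lfloor\nu\rfloor$; nothing is gained by larger ones \cite[Propositions 2.1 and 2.2]{wang}. For $\rho\ge0$, define
\[
S_n=\sum_{j=0}^n\rho^j,\qquad W_n=\sum_{j=0}^nj\rho^j,\qquad V_n=\sum_{j=0}^n(n-j)\rho^j.
\]
Under threshold $n$, the server utilization is $h_n=1-1/S_n$ and the mean number in the system is $L_n=W_n/S_n$. The social benefit rate and the revenue rate are
\[
f_n(\rho)=\nu h_n-L_n\qquad\text{and}\qquad r_n(\rho)=(\nu-n)h_n.
\]
We write $c_n$ for either function. Every statement applies to both unless it specifies one.

\subsection{Regret and the Augmented Policy}

The manager observes independent samples $\hat\rho_1,\dots,\hat\rho_N$ of $\rhot\sim\PP$. A \emph{policy} $\hat n$ is a possibly randomized map from the sample to $[n_e]$. Its regret is
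\[
\Reg(\hat n,\PP)=\max_{n\in[n_e]}F(n)-\E[F(\hat n)],\qquad\text{where } F(n)=\E_\PP[c_n(\rhot)].
\]
The minimax regret on a support $\Xi$ is $\mathcal R(\Xi)=\inf_{\hat n}\sup_{\PP\in\mathcal P_0(\Xi)}\Reg(\hat n,\PP)$.

\begin{defn}
The augmented policy selects, with ties broken arbitrarily,
\[
\na\in\argmax_{n\in[n_e]}\Big\{c_n(1)+\sum_{i=1}^Nc_n(\hat\rho_i)\Big\}.
\]
\end{defn}

For example, consider a social optimizer with $\nu=100$ and four observations equal to $1/2$. SAA selects $n=50$, whereas $\na=13$. The change costs less than $0.003$ if $\rho=1/2$ and gains about $37$ if $\rho=2$.

\subsection{Marginal Benefits}

Let $\Delta_n=h_n-h_{n-1}=\rho^n/(S_{n-1}S_n)$. The marginal benefit at level $n$ is
\begin{equation}\label{eq:d}
d_n(\rho)\coloneqq c_n(\rho)-c_{n-1}(\rho)=
\begin{cases}(\nu-V_n)\Delta_n&\text{for social benefit},\\
(\nu-n)\Delta_n-h_{n-1}&\text{for revenue}.\end{cases}
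\end{equation}
The fictitious observation contributes $\gamma_n\coloneqq d_n(1)$. This equals $\frac{\nu}{n(n+1)}-\frac12$ for social benefit and $\frac{\nu+1}{n(n+1)}-1$ for revenue. In both cases,
\begin{equation}\label{eq:gamma}
\frac{\nu}{n(n+1)}-1\le\gamma_n\le\frac{\nu}{n(n+1)}-\frac12.
\end{equation}
The next two lemmas are proved in Appendix \ref{app:A}.

\begin{lem}\label{lem:basic}
Let $n\in[n_e]$ and $\rho\ge0$.
\begin{enumerate}
\item We have $\max\{-1,\nu\Delta_n-2\}\le d_n\le\nu\Delta_n$ and $\Delta_n\le1/n^2$.
\item If $\rho\ge1$ and $n\ge2$, then $d_n\le\nu\rho^{1-n}-1/2$.
\item For revenue, $d_n\le n(n+1)\Delta_n\gamma_n$.
\end{enumerate}
\end{lem}

Put $k_n=\min\{n,\sqrt\nu\}$, so that $|d_n|\le\nu/k_n^2$. Our main structural tool says that marginal gains decay faster than marginal losses, at rates that do not depend on $\rho$.

\begin{lem}\label{lem:decay}
Let $\kappa_n=1-n/\nu$ for social benefit and $\kappa_n=1$ for revenue. For $1\le n<n_e$ and $\rho\ge0$,
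\[
d_{n+1}^-\ge\kappa_nd_n^-\qquad\text{and}\qquad
d_{n+1}^+\le\min\Big\{\frac n{n+2},\ \kappa_n\Big(1-\frac1{6k_n}\Big)\Big\}\,d_n^+.
\]
\end{lem}

These inequalities pass to the expectations $A_n=\E_\PP[d_n^+]$ and $B_n=\E_\PP[d_n^-]$. In particular, $D_n=A_n-B_n$ satisfies $D_{n+1}\le\kappa_nD_n$, and $D_1\ge0$. For any maximizer $n^\star$ of $F$, we therefore have $D_n\ge0$ when $n\le n^\star$ and $D_n\le0$ when $n>n^\star$. For a point mass, this is the unimodality observed by Naor \cite{naor}. The regret of any policy now splits over the levels:
\begin{equation}\label{eq:split}
\Reg(\hat n,\PP)=\sum_{n=1}^{n_e}\mathcal E_n,\qquad
\mathcal E_n\coloneqq D_n^+\Prob(\hat n<n)+D_n^-\Prob(\hat n\ge n).
\end{equation}
Let $M_n=\sum_{i=1}^Nd_n(\hat\rho_i)$. The same sign property, applied to the augmented sample, gives
\begin{equation}\label{eq:sign}
M_n+\gamma_n>0\ \Longrightarrow\ \na\ge n\ \Longrightarrow\ M_n+\gamma_n\ge0.
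\end{equation}
Since $M_n\ge-N$, we always have $\na\ge n$ when $\gamma_n>N$.

\section{Minimax Regret}\label{sec:minimax}

All rates are expressed through
\[
x=\sqrt{\nu/N}\qquad\text{and}\qquad\Psi(k)=\frac{x(x+1)}{x+k}.
\]
Note that $\Psi(k)\le\Psi(1)=x$ for $k\ge1$.

\subsection{Upper Bound}

\begin{thm}\label{thm:upper}
Let $\nu\ge1$ and $N\ge1$, and let $n^\star$ be any optimal threshold for $\PP\in\mathcal P_0([0,\infty))$. Then
\[
\Reg(\na,\PP)\lesssim\Psi\big(\min\{n^\star,\sqrt\nu\}\big)\le\sqrt{\nu/N}.
\]
\end{thm}

We use two lemmas, proved in Appendix \ref{app:B}. The first bounds the regret at one level. The second sums such bounds without losing a logarithm.

\begin{lem}\label{lem:one}
Let $X_1,\dots,X_N$ be independent copies of $X$, where $|X|\le\Lambda$ and $\E X\ge0$, and let $|\gamma|\le\Lambda$. Put
\[
\alpha=\sqrt{N\E[X^+]/\Lambda},\qquad\beta=\sqrt{N\E[X^-]/\Lambda},\qquad
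\mathcal E=\E[X]\Prob\Big(\sum_iX_i+\gamma\le0\Big).
\]
\begin{enumerate}
\item We have $\mathcal E\lesssim(\Lambda/N)\,\alpha e^{-(\alpha-\beta)}$.
\item If $\beta^2\le\tau\alpha^2$ with $0\le\tau\le e^{-1/18}$, then $\mathcal E\lesssim\Lambda/N$. If also $\gamma\ge\Lambda/4$, then $\mathcal E\lesssim\tau\Lambda/N$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:sum}
Let $0<\eta<1$ and $1\ge\theta_0\ge\theta_1\ge\dots>0$. Let $(\alpha_j)_{j=0}^J$ and $(\beta_j)_{j=0}^J$ be nonnegative, with
\[
\alpha_{j+1}\le\theta_j(1-\eta)\alpha_j,\qquad\beta_{j+1}\ge\theta_j\beta_j,\qquad\beta_j\le H.
\]
If $\alpha_j\ge\beta_j$ for all $j$, or $\alpha_j\le\beta_j$ for all $j$, then $\sum_j\alpha_je^{-|\alpha_j-\beta_j|}\le H+4/\eta$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $k=\min\{n^\star,\sqrt\nu\}$. By \eqref{eq:sign}, Lemma \ref{lem:one} bounds $\mathcal E_n$ if we take $(X,\gamma)=(d_n(\rhot),\gamma_n)$ for $n\le n^\star$ and $(X,\gamma)=(-d_n(\rhot),-\gamma_n)$ for $n>n^\star$. We have $\mathcal E_1=0$, and $\mathcal E_n\le B_n\le1$ for $n>n^\star$. We divide the remaining levels of $[n_e]$ into three ranges.

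\emph{Low levels: $2\le n\le k/4$.} If this range is nonempty, then $k\ge8$. Put $m=\lfloor k\rfloor\le n^\star$. Since $\prod_{j<m}\kappa_j\ge1-m^2/(2\nu)\ge1/2$, Lemma \ref{lem:decay} gives
\[
B_n\le2B_m\le2A_m\le\frac{2n(n+1)}{m(m+1)}A_n\le\frac{4n^2}{k^2}A_n.
\]
Take $\tau=4n^2/k^2\le1/4$ and $\Lambda=\nu/n^2\ge16$. By \eqref{eq:gamma}, $\gamma_n\ge\Lambda/2-1\ge\Lambda/4$. Lemma \ref{lem:one}(2) yields $\mathcal E_n\lesssim x^2/k^2$, so the low levels contribute $\lesssim x^2/k$.

\emph{Middle levels: $k/4<n\le n^\star+2k$.} Here $k/4\le k_n\le3k$, so we may use the common bound $\Lambda=16\nu/k^2$. Set
\[
\alpha_n=\sqrt{NA_n/\Lambda},\qquad\beta_n=\sqrt{NB_n/\Lambda},\qquad z_n=|\alpha_n-\beta_n|.
\]
For $n\le n^\star$, Lemma \ref{lem:one}(1) gives $\mathcal E_n\lesssim(\Lambda/N)\alpha_ne^{-z_n}$. For the at most $2k$ levels above $n^\star$, it gives
\[
\mathcal E_n\lesssim(\Lambda/N)\beta_ne^{-z_n}\le(\Lambda/N)(1+\alpha_ne^{-z_n}).
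\]
Lemma \ref{lem:sum} applies on each side of $n^\star$ with $\theta_n=\sqrt{\kappa_n}$, $\eta=1/(36k)$ and $H=\sqrt{N/\Lambda}$. The middle levels therefore contribute $\lesssim(\Lambda/N)(k+H)\lesssim(x^2+x)/k$.

If $k\ge x/2$, these two bounds are $\lesssim\Psi(k)$. If $k<x/2$, we argue directly. Then $k=n^\star$, and every $n\le n^\star$ has $\gamma_n\ge\nu/(2n^2)-1>N$, so $\mathcal E_n=0$. The low and middle levels then contribute at most $2k\le x\lesssim\Psi(k)$.

\emph{High levels: $n>n^\star+2k$.} Starting from $A_{n^\star+1}\le B_{n^\star+1}$, Lemma \ref{lem:decay} gives
\[
A_n\le\tau_nB_n,\qquad\tau_n=\prod_{j=n^\star+1}^{n-1}\Big(1-\frac1{6k_j}\Big).
\]
The first $\lfloor2k\rfloor\ge k$ factors are at most $1-1/(18k)$, so $\tau_n\le e^{-1/18}$. Lemma \ref{lem:one}(2) with $\Lambda=\nu/k_n^2$, together with $\mathcal E_n\le1$, yields $\mathcal E_n\lesssim\min\{1,x^2/n^2\}+1/N$. For $n>n^\star+2\sqrt\nu$ we have $\Lambda=1$ and $-\gamma_n\ge1/4$, so the lemma also yields $\mathcal E_n\lesssim\tau_n/N$. Moreover, $\sum_n\tau_n\le6\sqrt\nu$. Up to a constant, the high levels thus contribute at most
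\[
\sum_{n>k}\min\Big\{1,\frac{x^2}{n^2}\Big\}+\frac{\sqrt\nu}N\lesssim\frac{x^2}{x+k}+\frac{x^2}{\sqrt\nu}\lesssim\Psi(k),
\]
where the last step uses $x+k\le2\sqrt\nu$.
\end{proof}

\subsection{Lower Bound}

Theorem \ref{thm:upper} cannot be improved, even for a manager who is told that $n^\star\ge k$ and that only two loads occur. The proof uses Le Cam's two-point method \cite[Chapter 2]{tsybakov}.

\begin{thm}\label{thm:lower}
Let $k\le\sqrt\nu/60$ be a positive integer, and let $b>1$ satisfy $b^k\ge4\nu$. For every $N\ge1$ and every policy $\hat n$, there is a distribution $\PP$ on $\{1,b\}$ whose optimal thresholds are at least $k$ and for which $\Reg(\hat n,\PP)\gtrsim\Psi(k)$.
\end{thm}

\begin{proof}
Put $m=\max\{6k,\lfloor x/10\rfloor\}$, $u=m^2/\nu$ and $\epsilon=x/(400m)$. Then $u\le1/100$, $\epsilon\le1/20$ and $m\le6(x+k)$. For $m<n\le2m$, Lemma \ref{lem:basic} gives $-1\le d_n(b)\le-1/4$. Under $\PP_p=p\delta_1+(1-p)\delta_b$, these levels satisfy $D_n=G_n(p-p_n)$, where by \eqref{eq:gamma}
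\[
G_n=\gamma_n-d_n(b)\in\Big[\frac1{7u},\frac2u\Big],\qquad p_n=\frac{-d_n(b)}{G_n}\in\Big[\frac u8,7u\Big].
\]
Cover $[u/8,7u]$ by at most $8/\epsilon$ intervals of length $\epsilon u$ with left endpoints in $[u/8,7u]$. One of them, say $[s,s+\epsilon u]$, contains $p_n$ for a set $I$ of at least $\max\{1,m\epsilon/8\}\gtrsim1+x$ levels.

Let $p_-=s-\epsilon u$ and $p_+=s+2\epsilon u$. Both lie in $[u/14,1/10]$. For $n\in I$, we have $D_n\ge\epsilon/7$ under $p_+$ and $D_n\le-\epsilon/7$ under $p_-$. Under either distribution,
\[
D_k\ge p_\pm(\gamma_k+1)-1\ge\frac{m^2}{28k^2}-1>0,
\]
so the optimal thresholds are at least $k$.

The Kullback--Leibler divergence between the two laws of the sample is at most
\[
\frac{N(p_+-p_-)^2}{p_-(1-p_-)}\le140N\epsilon^2u<10^{-3}.
\]
By Pinsker's inequality, $\Prob_{p_+}(\hat n<n)+\Prob_{p_-}(\hat n\ge n)\ge1/2$ for each $n$. By \eqref{eq:split}, the two regrets add up to at least $|I|\epsilon/14\gtrsim\Psi(k)$.
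\end{proof}

\begin{cor}\label{cor:rates}
For every $N\ge1$, the following rates hold and are attained by $\na$.
\begin{enumerate}
\item If $\nu\ge3600$, then $\mathcal R([0,\infty))\asymp\sqrt{\nu/N}$.
\item Fix $0\le a<1<b<\infty$, with $a>0$ in the case of revenue. For $\nu\ge\nu_0(a,b)$, and with constants depending only on $a$ and $b$,
\[
\mathcal R([a,b])\asymp\Psi(\log\nu)\asymp
\begin{cases}
\sqrt{\nu/N}&\text{if }N\le\nu/\log^2\nu,\\
\nu/(N\log\nu)&\text{if }\nu/\log^2\nu\le N\le\nu,\\
\sqrt{\nu/N}\,/\log\nu&\text{if }N\ge\nu.
\end{cases}
\]
\end{enumerate}
\end{cor}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower}, with $(k,b)=(1,4\nu)$ in the first case and $k=\lceil\log_b(4\nu)\rceil$ in the second. The upper bounds follow from Theorem \ref{thm:upper} once we show that every distribution on $[a,b]$ has an optimal threshold $n^\star\gtrsim\log\nu$. On $[a,b]$ we have $V_n\le n^2b^n$ and $\Delta_n\ge(n+1)^{-2}\min\{a,1/b\}^n$. We use the first bound in \eqref{eq:d} for social benefit, and the second in Lemma \ref{lem:basic}(1) for revenue. In each case $d_n\ge0$ throughout $[a,b]$ for all $n$ up to a positive multiple of $\log\nu$.
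\end{proof}

\subsection{Explicit Constants for Revenue Optimization}

We have not optimized the constants above. For revenue, an exchangeability argument of the kind used in stability theory \cite{bousquet} shows that the true constants are small.

\begin{thm}\label{thm:revenue}
Consider revenue optimization with $\nu\ge1$ and $N\ge1$, and let $y=\sqrt{(\nu+1)/(N+1)}$. With suprema over $\mathcal P_0([0,\infty))$,
\[
y-\frac52\le\sup_\PP\Reg(\na,\PP)\le y+4\qquad\text{and}\qquad
\inf_{\hat n}\sup_\PP\Reg(\hat n,\PP)\ge\frac y{1+\sqrt e}-2.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} If $\gamma_n<0$, then $d_n\le0$ everywhere by Lemma \ref{lem:basic}(3), so $\na<n$ and $\mathcal E_n=0$. We therefore consider only levels with $\gamma_n\ge0$. For these, the same lemma gives $d_n\le\gamma_n(1+1/n)$.

Set $\zeta_n=\gamma_n/n$ if $\gamma_n\le N$, and $\zeta_n=0$ otherwise. Let $n_0$ be the least positive integer with $n_0(n_0+1)\ge y^2$. Then $\zeta_n=0$ for $n<n_0$, and
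\begin{equation}\label{eq:zeta}
\sum_n\frac{\zeta_n}{N+1}\le\sum_{n\ge n_0}\frac{y^2}{n^2(n+1)}\le\frac{y^2}{n_0^2}\le2.
\end{equation}
Draw a further independent observation $\hat\rho_{N+1}$, and put $X_n=d_n(\hat\rho_{N+1})$ and $T_n=M_n+X_n$. The event $T_n>\zeta_n$ implies $\na\ge n$. This is automatic if $\gamma_n>N$, and otherwise it follows from $M_n+\gamma_n\ge T_n-\zeta_n$. Exchangeability and Jensen's inequality give
\[
\E\big[X_n1\{T_n>\zeta_n\}\big]=\frac{\E[T_n1\{T_n>\zeta_n\}]}{N+1}\ge D_n^+-\frac{\zeta_n}{N+1},
\]
while independence gives $\mathcal E_n=D_n^+-\E[X_n1\{\na\ge n\}]$. Hence
\[
\mathcal E_n\le\frac{\zeta_n}{N+1}+\E\big[X_n^-1\{\na\ge n,\ T_n\le\zeta_n\}\big].
\]
On the last event, $n$ belongs to $I=\{j:\gamma_j\ge0,\ -\gamma_j-1\le T_j\le\zeta_j\}$. This set is a symmetric function of the $N+1$ observations. With $Q_n=\sum_{i=1}^{N+1}d_n^-(\hat\rho_i)\le N+1$, exchangeability and \eqref{eq:zeta} yield
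\begin{equation}\label{eq:window}
\Reg(\na,\PP)\le2+\E\Big[\frac1{N+1}\sum_{n\in I}Q_n\Big].
\end{equation}
Suppose $I$ is nonempty, with smallest element $l$ and largest element $u$. By Lemma \ref{lem:decay}, $Q_n$ is nondecreasing and $n(n+1)(T_n+Q_n)$ is nonincreasing. Since $u(u+1)(\gamma_u+1)=\nu+1$, we obtain
\[
u(u+1)Q_u-(\nu+1)\le u(u+1)(T_u+Q_u)\le l(l+1)(\zeta_l+Q_u).
\]
If $\zeta_l>0$, then $l\ge n_0\ge y/2$. Thus $l(l+1)\zeta_l\le2(\nu+1)/y$ in all cases, and
\[
Q_u(u-l)^2\le(\nu+1)(1+2/y)\le(N+1)(y+1)^2.
\]
The random variable in \eqref{eq:window} is therefore at most $1+(u-l)\sqrt{Q_u/(N+1)}\le y+2$.

\emph{Lower bounds.} Let $b\to\infty$, so that $r_n(b)=\nu-n+o(1)$ uniformly over $[n_e]$. For a given policy, let $\bar t$ be the mean of $\hat n+1$ on the sample $(b,\dots,b)$. Its regret under $\delta_b$ is $\bar t-2+o(1)$. The augmented policy always has $\na+1\ge n_0\ge y-1/2$, which proves the first lower bound.

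For the second, we may assume $y>2$. Under $\frac1{N+1}\delta_1+\frac N{N+1}\delta_b$, the expected revenue at $n=t-1$ is a constant minus $t+y^2/t$, up to $o(1)$. The choice $t=\lceil y\rceil$ makes $t+y^2/t\le2y+1$. The sample is $(b,\dots,b)$ with probability at least $1/e$. By Jensen's inequality, the regret is at least
\[
e^{-1}\big(\bar t+y^2/\bar t-2y-1\big)-o(1).
\]
Put $\xi=1/(1+\sqrt e)$, so that $\xi+1/\xi-2=e\xi$. If $\bar t\le\xi y$, this bound is at least $\xi y-1/e-o(1)$. Otherwise, the regret under $\delta_b$ is at least $\xi y-2-o(1)$.
\end{proof}

\section{Regret of the Distributionally Robust Models}\label{sec:dro}

Fix $0\le a<1<b<\infty$; constants in this section may depend on $a$ and $b$. Given an ambiguity set $\mathcal P\subseteq\mathcal P_0([a,b])$, the robust model maximizes
\[
Z(n)=\inf_{\PP\in\mathcal P}\E_\PP[c_n(\rhot)].
\]
Let $\hat\PP_N$ be the empirical distribution and $\hat m$ its mean. We consider two families of sets.
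\begin{itemize}
\item \emph{Balls:} type-1 Wasserstein balls and $\phi$-divergence balls around $\hat\PP_N$, including the singleton $\{\hat\PP_N\}$ that gives SAA.
\item \emph{MAD sets:} sets defined by interval constraints on $\E_\PP[\rhot]$ and $\E_\PP|\rhot-\hat m|$. These include the empirical MAD set of \cite{wang} and the data-driven set used in \cite[Theorems 4.1 and 4.2]{wang}.
\end{itemize}

\begin{defn}\label{def:robust}
An ambiguity set is nondegenerate if it is nonempty and all its members have mean at least $a+1/\nu$. A standard robust policy returns a maximizer of $Z$ for a ball or a MAD set. The set may depend arbitrarily on $\nu$ and on the sample, provided that it is nondegenerate whenever $\hat m>1$.
\end{defn}

For example, the definition allows cross-validation over all Wasserstein radii up to $1-a-1/\nu$. Some restriction is unavoidable: if $a=0$ and $\delta_0\in\mathcal P$, then $Z\equiv0$ and every threshold is a maximizer.

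For $\sigma\in(a,b]$, let $\PP^\sigma$ be obtained from $\PP$ by moving each point of $(a,\sigma)$ to $a$ or to $\sigma$, with the probabilities that preserve its mean. We call $\mathcal P$ \emph{$\sigma$-stable} if $\PP\in\mathcal P$ implies $\PP^\sigma\in\mathcal P$.

\begin{lem}\label{lem:stable}
Every ball is $\sigma$-stable if $\sigma<\min_i\hat\rho_i$. Every MAD set is $\sigma$-stable if $\sigma\le\hat m$.
\end{lem}

\begin{proof}
In the first case, each function $|\rho-\hat\rho_i|$ is affine on $[a,\sigma]$, so the operation preserves the cost of any transport plan between $\PP$ and $\hat\PP_N$. It also preserves the masses of $\PP$ at the observations, and these determine any $\phi$-divergence between the two distributions. In the second case, $\rho$ and $|\rho-\hat m|$ are affine on $[a,\sigma]$, so their expectations are preserved.
\end{proof}

Stability lets the adversary remove all mass near the critical load. The next proposition shows that the robust threshold is then only logarithmic in $\nu$.

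\begin{prop}\label{prop:ceiling}
Fix $\sigma\in(1,b]$. There are constants $K$ and $\nu_0$, depending only on $a$, $b$ and $\sigma$, with the following property. If $\nu\ge\nu_0$ and $\mathcal P$ is nondegenerate and $\sigma$-stable, then every maximizer of $Z$ is at most $l=\lfloor K\log\nu\rfloor$.
\end{prop}

\begin{proof}
Choose $K$ such that $\nu\sigma^{-l}\le1/4$ and $\nu a^l\le1/(8b\nu)$ for all large $\nu$. For $n>l$, Lemma \ref{lem:basic} gives $d_n\le-1/4$ on $[\sigma,b]$ and $d_n(a)\le\nu a^n\le1/(8b\nu)$. If $\PP\in\mathcal P$, then $\PP^\sigma$ is supported on $\{a\}\cup[\sigma,b]$. By nondegeneracy, it gives $[\sigma,b]$ mass at least $1/(b\nu)$. Hence
\begin{equation}\label{eq:drop}
\E_{\PP^\sigma}[d_n]\le-\frac1{8b\nu}\qquad\text{for }l<n\le n_e.
\end{equation}

We next show that $c_l$ lies above its chord $s+t\rho$ on $[a,\sigma]$. For large $\nu$, we have $c_l(a)\le\nu a<\nu-1/4-l\le c_l(\sigma)$, so $t>0$. Write $S_lc_l=\sum_{j=1}^lw_j\rho^j$, where $w_j=\nu-j$ for social benefit and $w_j=\nu-l$ for revenue. Then
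\[
Q(\rho)\coloneqq S_l\cdot(c_l-s-t\rho)=-s+\sum_{j=1}^l(w_j-s-t)\rho^j-t\rho^{l+1}.
\]
Since $w_j$ is nonincreasing, the coefficients of $Q'$ are nonnegative below some degree $j_0$ and negative from that degree on. Thus $\rho^{-j_0}Q'(\rho)$ is nonincreasing, and $Q$ is quasiconcave on $[0,\infty)$. As $Q(a)=Q(\sigma)=0$, we have $Q\ge0$ on $[a,\sigma]$.

It follows that $\E_{\PP^\sigma}[c_l]\le\E_\PP[c_l]$. Together with stability and \eqref{eq:drop}, this gives
\[
Z(n)\le\E_{\PP^\sigma}[c_n]\le\E_\PP[c_l]-\frac1{8b\nu}\qquad\text{for }n>l.
\]
Taking the infimum over $\PP\in\mathcal P$ yields $Z(n)<Z(l)$.
\end{proof}

\begin{thm}\label{thm:dro}
Every standard robust policy $\hat n$ satisfies the following bounds.
\begin{enumerate}
\item For $\nu\ge\nu_0(a,b)$ and all $N\ge1$,
\[
\sup_{\PP\in\mathcal P_0([a,b])}\Reg(\hat n,\PP)\gtrsim\frac{x(x+1)}{\log\nu}\ge\frac\nu{N\log\nu}.
\]
\item Fix $\PP\in\mathcal P_0([a,b])$ with a density bounded away from zero on some interval $[1,1+\epsilon]$. For $\nu\ge\nu_0(a,b,\PP)$, we have $\Reg(\hat n,\PP)\gtrsim\nu/\log^2\nu$, with a constant that also depends on $\PP$ and $N$.
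\item If in addition $\E_\PP[\rhot]>1$ and the policy uses only MAD sets, the constant in statement 2 can be taken independent of $N$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $g_n=\min\{\rho,1\}-h_n$. This equals $\rho^{n+1}/S_n$ for $\rho\le1$ and $1/S_n$ for $\rho\ge1$. It is nonincreasing in $n$ and lies in $[0,1/(n+1)]$. Since $\nu h_n-n\le c_n\le\nu h_n$, any thresholds $n\le l$ and $j$ satisfy
\begin{equation}\label{eq:gap}
F(j)-F(n)\ge\nu\E_\PP[g_l]-\nu\E_\PP[g_j]-j.
\end{equation}
In each case below, $l$ is given by Proposition \ref{prop:ceiling} for the stated $\sigma$.

For statement 1, take $\sigma=(1+b)/2$ and $\PP=\frac1{N+1}\delta_1+\frac N{N+1}\delta_b$. With probability at least $1/e$, all observations equal $b$. In that event, Lemma \ref{lem:stable} and Proposition \ref{prop:ceiling} give $\hat n\le l$. Using $j=\lceil x+\log_b\nu\rceil$ in \eqref{eq:gap}, we find
\[
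\Reg(\hat n,\PP)\ge e^{-1}\Big(\frac{x^2}{2(l+1)}-2x-\log_b\nu-2\Big).
\]
This proves the claim when $x\ge K'\log\nu$, for a sufficiently large constant $K'$. For smaller $x$, the claim follows from Theorem \ref{thm:lower} with $k=\lceil\log_b(4\nu)\rceil$.

For statement 2, take $\sigma=1+\epsilon/2$. All observations exceed $\sigma$ with a positive probability that does not depend on $\nu$, and then $\hat n\le l$. On $[1,1+1/l]$ we have $g_l\ge1/(e(l+1))$, so $\E_\PP[g_l]\gtrsim l^{-2}$. For $j=\lfloor\sqrt\nu\rfloor$, the subtracted terms in \eqref{eq:gap} total at most $2\sqrt\nu$, which proves the claim.

For statement 3, let $m=\E_\PP[\rhot]$ and $\sigma=(1+m)/2$. It now suffices that $\hat m\ge\sigma$. Markov's inequality for $b-\hat m$ shows that this event has probability at least $(m-\sigma)/(b-\sigma)$, whatever the value of $N$.
\end{proof}

\begin{rem}
The bound $g_n\le1/(n+1)$ shows that the fixed threshold $\lfloor\sqrt\nu\rfloor$ has regret at most $2\sqrt\nu$ under every distribution. For large $\nu$, standard robust policies are therefore worse in the worst case than ignoring the data, until $N$ is at least of order $\sqrt\nu/\log\nu$. Under the conditions of statement 3, the MAD policies are worse for every $N$.
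\end{rem}

\begin{rem}
The location of the fictitious observation matters. At any fixed $\rho_0\ne1$, the bound $d_n(\rho_0)\le\nu\Delta_n(\rho_0)$ decays geometrically in $n$. If $\rho_0$ is added in place of $1$, the sample $(b,\dots,b)$ thus produces a threshold of order at most $\log\nu$. The proof of statement 1 then applies to the resulting policy, with constants depending on $\rho_0$.
\end{rem}

\section{Conclusion}

For large service rewards, we determined the order of the minimax regret of choosing a threshold in Naor's queue from samples of a random arrival rate. One fictitious observation at critical load attains it for the social optimizer and for the revenue maximizer. The robust models of Definition \ref{def:robust} do not attain it when $N=o(\nu/\log^2\nu)$.

This separation is asymptotic in $\nu$. It does not conflict with the gains over SAA reported in \cite{wang} at $\nu=10$, or with the confidence bounds proved there, and we have not compared the policies in numerical experiments. The exact minimax constant remains open. So does the exact rate for revenue on $[0,b]$ when $N>\nu/\log^2\nu$, where our bounds differ by a factor of order at most $\log\nu$.

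\appendix
\section{Proofs of Section \ref{sec:model}}\label{app:A}

All marginal benefits vanish at $\rho=0$, so we assume $\rho>0$. Comparing coefficients gives
\begin{equation}\label{eq:id}
V_n+W_n=nS_n,\qquad V_{n+1}=V_n+S_n,\qquad\rho S_{n-1}S_n=W_n+\rho^{n+1}V_n.
\end{equation}
The polynomials $V_n$ and $W_n$ have degree at most $n$ and the same sum of coefficients. Also, $W_n-V_n=\sum_j(2j-n)\rho^j$. Hence
\begin{equation}\label{eq:comp}
\rho^{n+1}V_n\le W_n\le V_n\quad\text{if }\rho\le1,\qquad
\rho^{n+1}V_n\ge W_n\ge V_n\quad\text{if }\rho\ge1.
\end{equation}
Let $q_n=\Delta_{n+1}/\Delta_n=\rho S_{n-1}/S_{n+1}$. Then $q_n\le h_n$ and $1-q_n=(1+\rho^{n+1})/S_{n+1}$. With $s=\log\rho$,
\[
\frac{q_n}{1-q_n}=\frac12\sum_{j=1}^n\frac{\cosh\big((j-\frac{n+1}2)s\big)}{\cosh\big(\frac{n+1}2s\big)}.
\]
Each summand is at most one and is nonincreasing in $|s|$. Thus $q_n\le n/(n+2)$, and $q_n$ is nonincreasing in $\rho$ on $[1,\infty)$.

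\begin{proof}[Proof of Lemma \ref{lem:basic}]
The inequalities $S_n\ge\rho S_{n-1}$ and $S_{n-1}\ge n\rho^{(n-1)/2}$ give $\Delta_n\le1/n^2$. By \eqref{eq:id},
\[
V_n\Delta_n=\frac{\rho^{n+1}V_n}{W_n+\rho^{n+1}V_n}\le1.
\]
Statement 1 now follows from \eqref{eq:d} and $0\le h_{n-1}\le1$.

If $\rho\ge1$ and $n\ge2$, then $\Delta_n\le\rho^{1-n}$ and $h_{n-1}\ge1/2$. Also $V_n\Delta_n\ge1/2$ by \eqref{eq:comp}. This proves statement 2.

Finally, $j(j+1)\Delta_j$ is nonincreasing in $j$, so $h_{n-1}=\sum_{j=1}^{n-1}\Delta_j\ge(n^2-1)\Delta_n$. For revenue, this gives $d_n\le(\nu+1-n(n+1))\Delta_n$, which is statement 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
\emph{Revenue.} We have
\[
d_{n+1}\le q_n(\nu-n)\Delta_n-h_{n-1}\le\min\{d_n,q_nd_n\}.
\]
Hence $d_{n+1}^-\ge d_n^-$ and $d_{n+1}^+\le\frac n{n+2}d_n^+$. If $n\le\sqrt\nu$, then $\frac n{n+2}\le1-\frac1{6k_n}$. If $n>\sqrt\nu$, then $\gamma_{n+1}<0$, so $d_{n+1}^+=0$ by Lemma \ref{lem:basic}(3).

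\emph{Social benefit, negative part.} Here $d_{n+1}=q_n\Delta_n(\nu-V_n-S_n)\le q_nd_n$. Suppose $d_n<0$, that is, $V_n>\nu$. If $\rho\le1$, then \eqref{eq:id} and \eqref{eq:comp} give $(1+\rho^{n+1})V_n\le nS_n$. Therefore $1-q_n\le n/V_n\le n/\nu$, and $d_{n+1}^-\ge q_nd_n^-\ge\kappa_nd_n^-$. If $\rho\ge1$, they give
\[
q_nS_n=\frac{W_n+\rho^{n+1}V_n}{S_{n+1}}\ge(1-q_n)V_n.
\]
Therefore $q_n(V_n+S_n-\nu)\ge V_n-\nu$, and $d_{n+1}^-\ge d_n^-$.

\emph{Social benefit, positive part.} The factor $n/(n+2)$ follows from $d_{n+1}\le q_nd_n$. If $n\le\sqrt\nu/2$, then $\kappa_n\ge1-\frac1{4n}$, so
\[
\kappa_n\Big(1-\frac1{6k_n}\Big)\ge1-\frac5{12n}\ge\frac n{n+2},
\]
and we are done. Otherwise $6k_n\ge3\sqrt\nu$, and it suffices to show that
\begin{equation}\label{eq:target}
\frac{d_{n+1}}{\kappa_nd_n}\le1-\frac1{3\sqrt\nu}\qquad\text{whenever }d_{n+1}>0.
\end{equation}
In this case $v=(\nu-V_n)/S_n>1$ and $d_{n+1}/d_n=q_n(1-1/v)$. Replacing a load $\rho>1$ by $1$ does not decrease $q_n$ or $v$, so we may assume $\rho\le1$.

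Write $L=L_n$. By \eqref{eq:id} and \eqref{eq:comp}, we have $L\le n/2$, $L\le\rho S_{n-1}=S_n-1$ and $\nu=S_n(v+n-L)$. Since $q_n\le h_n$,
\begin{equation}\label{eq:ratio}
\frac{d_{n+1}}{\kappa_nd_n}\le\frac{h_n}{\kappa_n}\Big(1-\frac1v\Big)=\Big(1-\frac{v-L}{\nu-n}\Big)\Big(1-\frac1v\Big).
\end{equation}
If $v\ge2L$, the right-hand side is at most $1-\max\{v/(2\nu),1/v\}\le1-1/\sqrt{2\nu}$, which implies \eqref{eq:target}.

If $v<2L$, then $v^2\le2S_nv\le2\nu$. We claim that $2v(L-v)\le\nu-n$. This is clear for $L\le v$. For $L>v>1$, we have
\[
\nu-n\ge(L+1)(v+n-L)-n\ge Lv+L^2+v-L,
\]
and the last expression exceeds $2v(L-v)$ by $(L-v)(L-1)+2v^2>0$. The right-hand side of \eqref{eq:ratio} is thus at most
\[
\Big(1+\frac1{2v}\Big)\Big(1-\frac1v\Big)\le1-\frac1{2v}\le1-\frac1{2\sqrt{2\nu}},
\]
which again implies \eqref{eq:target}.
\end{proof}

\section{Proofs of Section \ref{sec:minimax}}\label{app:B}

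\begin{proof}[Proof of Lemma \ref{lem:one}]
Put $z=\alpha-\beta$, $M=\sum_iX_i$ and $p=\Prob(M+\gamma\le0)$. Then
\[
\mathcal E=(\Lambda/N)(\alpha^2-\beta^2)p\le2(\Lambda/N)\alpha zp,
\]
and we may assume $z>0$. Let $t=\min\{2,\alpha/\beta\}$, with $t=2$ if $\beta=0$, and let $\varphi=\E[t^{-X/\Lambda}]\ge1/2$. Bounding the convex function $t^{-X/\Lambda}$ by its chords on $[-\Lambda,0]$ and $[0,\Lambda]$ gives
\[
\varphi\le1-\frac{(1-1/t)(\alpha^2-t\beta^2)}N\le1-\frac{z^2}{2N}.
\]
Indeed, the numerator equals $z^2$ if $t=\alpha/\beta$, and it is at least $\alpha z/2$ otherwise. Markov's inequality yields $p\le2\varphi^N\le2e^{-z^2/2}$. Since $ze^{-z^2/2}\lesssim e^{-z}$, statement 1 follows.

Under the hypothesis of statement 2, we have $\alpha\le z/(1-e^{-1/36})\lesssim z$, so $\mathcal E\lesssim\Lambda/N$. Suppose also that $\gamma\ge\Lambda/4$. On the event $M+\gamma\le0$, we have $\sum_iX_i^-\ge\gamma$ and $t^{-M/\Lambda}\ge1$. Therefore
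\[
p\le\frac1\gamma\E\Big[t^{-M/\Lambda}\sum_iX_i^-\Big]
=\frac N\gamma\E\big[X^-t^{-X/\Lambda}\big]\varphi^{N-1}\le16\beta^2e^{-z^2/2}.
\]
Since $\beta^2\lesssim\tau z^2$, we conclude that $\mathcal E\lesssim(\Lambda/N)\tau z^4e^{-z^2/2}\lesssim\tau\Lambda/N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $z_j=|\alpha_j-\beta_j|$. Because $e^{-z}=\int_0^\infty1\{z\le t\}e^{-t}\,dt$, it suffices to prove that
\begin{equation}\label{eq:layer}
\sum_{j:\,z_j\le t}\alpha_j\le H+4t/\eta\qquad\text{for all }t\ge0.
\end{equation}
Suppose first that $\alpha_j\ge\beta_j$ for all $j$. Then $0\le z_{j+1}\le\theta_j(z_j-\eta\alpha_j)$, so $\eta\alpha_j\le z_j-z_{j+1}$. The indices in \eqref{eq:layer} form a final segment. If it is nonempty, telescoping bounds the sum by $t/\eta+\alpha_J\le t/\eta+t+H$.

Suppose now that $\alpha_j\le\beta_j$ for all $j$. Then $z_{j+1}\ge\theta_j(z_j+\eta\alpha_j)$. Put $\Theta_j=\prod_{i<j}\theta_i\le1$. Since $\alpha_i/\Theta_i$ is nonincreasing, induction gives
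\[
z_j\ge\eta\Theta_j\sum_{i<j}\frac{\alpha_i}{\Theta_i}\ge\eta\max\Big\{\Theta_j\sum_{i<j}\alpha_i,\ j\alpha_j\Big\}.
\]
Divide the indices in \eqref{eq:layer} according to whether $\Theta_j\ge1/2$. Applying the displayed bound to the last index with $\Theta_j\ge1/2$ shows that this group contributes at most $2t/\eta+H$.

If the other group is nonempty, let $j\ge1$ be its first index, so that $\alpha_j\le t/(\eta j)$. As the $\theta_i$ are nonincreasing, any $j$ consecutive ones have product at most $\Theta_j<1/2$. Hence $\sum_{i\ge j}\alpha_i\le2j\alpha_j\le2t/\eta$. Adding the two contributions proves \eqref{eq:layer}.
\end{proof}

\end{document}
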